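# Conditional Diffusion Under Random Linear Constraints: Tangent Guessing and the Exact Query Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained diffusion model can be conditioned on a linear constraint at inference time, but the usual samplers are biased along the feasible set. We determine what it costs to remove this bias. Let the signal in $\mathbb R^d$ be a Gaussian perturbation of a latent vector with an arbitrary bounded law. Suppose that its projection onto a uniformly random $m$-dimensional subspace carries at most $H$ nats about the latent vector. The worst-case number of unconditional score evaluations needed to sample the conditional law in total variation then has logarithm
$$\mathcal E=\frac{d-m}{2}\log\frac{d-m}{d\,e^{-2H/d}-m\,e^{-2H/m}},$$
up to a factor $1+o(1)$ and an additive polylogarithmic term. The formula covers all relative sizes of $H$, $m$ and $d$ with $m/d$ bounded away from one.

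The upper bound uses mean-square accurate scores and allows the prior any number of phase transitions. The sampler extracts isotropic observations from the constraint, guesses tangent information when the extraction stalls, and corrects by importance weights. The lower bound holds for uniformly accurate scores and needs no cryptographic assumption. It applies to every fixed constraint of rank $m$, including inpainting and super-resolution.

## 1 Introduction

Diffusion models represent a distribution through the scores of its Gaussian smoothings (Song et al., 2021). One trained model is often reused as the prior in many inverse problems. The only learned object is then the unconditional score, and each evaluation of it is expensive.

Consider a signal $Z\in\mathbb R^d$ observed through $y=AZ$, where $A$ has rank $m$. Let $P_\perp$ project onto the row space of $A$, and put $P_\parallel=I-P_\perp$. The observation fixes the normal component $B=P_\perp Z$. The task is to draw the tangent component $P_\parallel Z$ from its conditional law.

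Aghapour, Bayraktar, and Cohen (2026) analyzed samplers that use the exact normal score together with the unconditional tangent score. They bounded the resulting bias by a conditional mutual information, and obtained entropy bounds in the latent model $Z=S+\varepsilon N$. Their bounds describe one family of samplers and do not decrease with further computation. This leaves open how many score evaluations it takes to remove the bias, and whether that number is also governed by information.

We answer this question for constraints in uniformly random position. If $B$ carries $H$ nats about $S$, importance sampling from the prior costs about $e^H$. The optimal cost is about $e^{\mathcal E}$, where
$$\mathcal E=\mathcal E(H,m,d)=\frac{d-m}{2}\log\frac{d-m}{d\,e^{-2H/d}-m\,e^{-2H/m}}.\tag{1.1}$$
The formula joins three regimes.

| Regime | Leading behavior of $\mathcal E$ |
|---|---|
| $H\gg d$ | $(1-m/d)\,H$ |
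| $d\gg m+H$ | $H-\frac m2\,(1-e^{-2H/m})$ |
| $m\gg H$ | $(1-m/d)\,H^2/m$ |

The sampler rests on a geometric fact. Once $Z$ is known to squared error $\nu$, a random constraint supplies an isotropic Gaussian observation of $Z$ with precision $m/\nu$. The unconditional model can denoise that observation, which may reduce $\nu$. When this iteration stalls, the sampler guesses a small amount of tangent information and pays for the guess in its importance weight.

A prior can stall the iteration at many scales. The main step of the analysis shows that all these stalls together cost no more than the single stall of a Gaussian random codebook. The lower bound shows that no algorithm handles such a codebook more cheaply.

### 1.1 Related Work

Projection-based methods such as DDNM enforce the constraint during denoising (Wang et al., 2023). Particle methods remove their bias as the number of particles tends to infinity (Wu et al., 2023; Dou and Song, 2024).

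Gupta et al. (2024) proved that posterior sampling is intractable under cryptographic assumptions, using a coordinate projection. They complemented this with a rejection sampler whose cost is exponential in $m$. Bruna and Han (2024) and Moitra et al. (2026) gave further hardness results and tractable cases, and Xun et al. (2025) treated log-concave priors. Jalal et al. (2021) studied the statistical performance of posterior sampling from Gaussian measurements.

For random designs, efficient samplers are known for product priors in regimes where message passing succeeds (Montanari and Wu, 2023; Cui et al., 2024). Lee et al. (2026) sample the Bernoulli–Gaussian posterior in polynomial time from a number of measurements nearly linear in the sparsity. Our lower bound shows that no such guarantee holds for all low-entropy priors accessed through scores. Ghio et al. (2024) identified first-order transitions as an obstacle to diffusion sampling. We compute the worst-case price of crossing them.

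Several ingredients are borrowed. Alternating a denoiser with a linear step is the principle of denoising-based and vector approximate message passing (Metzler et al., 2016; Rangan et al., 2019; Berthier et al., 2020). Lemma 1 uses the conditioning method of that literature (Bolthausen, 2014). Driving a diffusion by message-passing estimates follows Montanari and Wu (2023). We also use Duncan's (1970) identity in pathwise form, the mixture weights of Veach and Guibas (1995), and the view of importance sampling in Chatterjee and Diaconis (2018). Xun and Price (2026) used random codebooks and a null-oracle coupling to prove query lower bounds for unconditional sampling.

### 1.2 Contributions

First, Theorem 2 gives a sampler with exponent $\mathcal E$ for every bounded latent prior. It requires no log-concavity, product structure, separation, or stability of message passing. Score error is measured under the forward process.

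Second, Theorem 3 gives the matching lower bound for every law of the measurement subspace. Random subspaces are therefore an optimal design among those chosen without reference to the prior.

Together these results identify the minimax query exponent of zero-shot conditional sampling in this model (Corollary 4).

### 1.3 Organization

Section 2 sets up the model, the geometric lemma, and the exponent. Section 3 describes the sampler, and Section 4 states the guarantees. The two appendices prove them.

## 2 Methodology

Rescale so that $\varepsilon=1$. Thus
$$Z=S+N,\qquad S\sim p,\qquad N\sim\mathcal N(0,I_d),$$
where $p$ is supported in the ball of radius $R\ge2$. Write $P=P_\perp$, $B=PZ$ and $\alpha=m/d$. The variables $S,N,P$ are independent.

Fix $\delta\in(0,1/10)$, assume $1\le m\le(1-\delta)d$, and put $L=\log(dR/\delta)$. Constants $C,c>0$ depend only on $\delta$. The notation $u=v\pm t$ means $|u-v|\le t$.

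The information density of the measurement is
$$\iota=\log\frac{f(S)}{\int f\,dp},\qquad f(s)=e^{\langle B,s\rangle-|Ps|^2/2}.$$
Its mean is $I(S;B\mid P)$. For a discrete prior, $\iota\le-\log p(S)$.

An *observation process* of a vector $X$ is $\lambda\mapsto\lambda X+\mathsf W_\lambda$, where $\mathsf W$ is an independent Brownian motion. We call $\lambda$ the precision. Define
$$\mathcal Z(\theta,\gamma)=\int e^{\langle\theta,s\rangle-\gamma|s|^2/2}p(ds),\qquad D=\nabla_\theta\log\mathcal Z,$$
$$i(\theta,\gamma)=\langle\theta,S\rangle-\gamma|S|^2/2-\log\mathcal Z(\theta,\gamma).$$
For an observation $\theta$ of $S$ at precision $\gamma$, the posterior mean is $D$ and the information density is $i$. If $s_\tau$ is the score of $p*\mathcal N(0,\tau I)$, Tweedie's formula reads
$$D(\theta,\gamma)=\theta/\gamma+s_{1/\gamma}(\theta/\gamma)/\gamma.\tag{2.1}$$
If $\Psi_\Gamma$ is an observation process of $Z$, then
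$$\theta=\Psi_\Gamma/(1+\Gamma),\qquad\gamma=\Gamma/(1+\Gamma)$$
is a Brownian bridge from $0$ to $Z$. Hence it is an observation process of $S$ on $[0,1)$.

Proposing $S$ from the posterior at $(\theta,\gamma)$ gives importance weight $e^{\iota-i(\theta,\gamma)}$. We therefore want observations with large $i$. The next lemma finds them in a subspace that the sampler can compute.

**Lemma 1.** *Let $P$ be Haar distributed. Put $c_0=Z$ and choose $c_1,c_2,\dots$ sequentially. Each $c_i$ may depend on everything constructed earlier and on randomness independent of $P$, but on $P$ only through $Pc_0,\dots,Pc_{i-1}$. Let*
$$W_i=\operatorname{span}(B,c_1,Pc_1,\dots,c_i,Pc_i),\qquad V_i=W_i+\operatorname{span}(Z),\qquad V_{-1}=\{0\},$$
*and assume $c_i\notin V_{i-1}$. Let $(j+1)^2\le t\le cm$. At each step $i\le j$ one can construct a scalar $\mu_i$ and a vector $G_i$, standard Gaussian given the past, such that*
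$$Y_i:=\mu_iZ+G_i\in W_i.$$
*With probability at least $1-C(j+1)e^{-t}$,*
$$\operatorname{dist}(Z,W_j)^2\sum_{i\le j}\mu_i^2=m\big(1\pm C\sqrt{t/m}\big).$$

*Proof.* Let $e_i$ be the unit vector along the part of $c_i$ orthogonal to $V_{i-1}$. By induction and rotation invariance, given the past, $P$ restricted to $V_{i-1}^\perp$ is a Haar projection of rank $m-i$ in dimension $d-2i$. Hence
$$Pe_i=\beta_ie_i+\sqrt{\beta_i(1-\beta_i)}\,f_i.$$
Here $\beta_i\sim\mathrm{Beta}(\frac{m-i}2,\frac{d-m-i}2)$, and $f_i$ is an independent uniform unit vector orthogonal to $V_{i-1}$ and $e_i$.

Draw $\chi_i^2\sim\chi^2_{d-2i-1}$ and a standard Gaussian $G_i'$ in $V_{i-1}+\operatorname{span}(e_i)$. Then $G_i=\chi_if_i+G_i'$ is standard Gaussian and lies in $V_i$. Since $W_i$ is a hyperplane of $V_i$ not containing $Z$, a unique $\mu_i$ puts $Y_i$ in $W_i$.

Let $\bar Z=Z-\Pi_{W_j}Z$ and $\nu=|\bar Z|^2$. The space $W_j$ is $P$-invariant and contains $PZ$, so $P\bar Z=0$. Consequently
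$$\bar Z/\sqrt\nu=\sum_iz_i\big(\sqrt{1-\beta_i}\,e_i-\sqrt{\beta_i}\,f_i\big),\qquad\sum_iz_i^2=1.$$
The identity $\langle Y_i,\bar Z\rangle=0$ gives
$$\mu_i\sqrt\nu=\chi_i\sqrt{\beta_i}\,z_i-\langle G_i',\bar Z\rangle/\sqrt\nu.$$
With the stated probability, chi-square concentration gives $\chi_i\sqrt{\beta_i}=\sqrt m\pm C\sqrt t$ for all $i$, and $\sum_i|G_i'|^2\le Ct$. Take Euclidean norms over $i$. ∎

We finish with the form of (1.1) used in the proofs. For $x\ge0$ let
$$b(x)=-\tfrac d2\log(1-\alpha+\alpha e^{-x}),\qquad J(x)=\tfrac m2x-b(x),\qquad\psi(x)=x-1+e^{-x}.$$
Both $b$ and $J$ increase from zero, $b$ is concave, and $J$ is convex. Moreover,
$$J'(x)=\frac{1-e^{-x}}{2/m+2e^{-x}/(d-m)},\qquad(1-\alpha)\tfrac m2\psi\le J\le\tfrac m2\psi.\tag{2.2}$$
Since $(1-e^{-x})^2\le x(1-e^{-x})\le2\psi(x)$,
$$m(1-e^{-x})^2\le CJ(x),\qquad xJ'(x)\le CJ(x).\tag{2.3}$$
Let $x_*\in(0,2H/m)$ solve $J(x)=\frac{d-m}2(2H/m-x)$. Solving this equation for $e^{-x}$ gives
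$$\mathcal E=J(x_*)=\tfrac{d-m}2\big(2H/m-x_*\big)=(1-\alpha)\big(H-b(x_*)\big).\tag{2.4}$$
Either $\mathcal E\ge(1-\alpha)H/2$ or $x_*\ge H/m$. With (2.2), this yields
$$c\min(H,H^2/m)\le\mathcal E\le\min(H,H^2/m).\tag{2.5}$$

## 3 Algorithm and Implementation

The observations in Lemma 1 lie in a known low-dimensional space, but their coordinates depend on $Z$. The sampler enumerates the possible coordinates. It tries a quasi-polynomial family of *plans* and combines them by importance weights.

Choose absolute constants $1\ll c_1\ll c_2\ll c_3\ll c_4$ and set, up to rounding,
$$\Lambda_{\max}=e^{c_1L},\qquad\vartheta=e^{-c_2L},\qquad nh=e^{c_3L},\qquad h=e^{-c_4L}.$$
Put $\gamma_k=kh$ for $k\le n$. When $\gamma_k<1$, put $\Gamma_k=\gamma_k/(1-\gamma_k)$ and $\Psi_k=(1+\Gamma_k)\theta_k$.

Along a path $(\theta_k)$, let $\hat D_k$ be (2.1) evaluated with the learned score and projected onto the ball of radius $R$. Set $\hat D_0=0$. The unconditional reverse chain is
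$$\theta_{k+1}\sim\mathcal N(\theta_k+h\hat D_k,\,hI).\tag{3.1}$$
Between steps $l$ and $l'$, its density relative to the driftless walk is
$$\hat{\mathcal Z}_{l,l'}=\prod_{l\le k<l'}\exp\big(\langle\hat D_k,\theta_{k+1}-\theta_k\rangle-h|\hat D_k|^2/2\big).$$

*Step 1: Plans.* A plan maintains a subspace $W$, a path $\theta_0,\dots,\theta_l$, and a side observation $\Xi_\Lambda$. Initially $W=\operatorname{span}(B)$, $l=0$, $\Lambda=0$ and $\theta_0=\Xi_0=0$.

To *add* a vector $u$ is to replace $W$ by $W+\operatorname{span}(u,Pu)$. Below, $v\in W$ is specified by its coordinates in the Gram–Schmidt basis, and $w\ge0$ is a scalar. These numbers are multiples of $h$ of size at most $\gamma_n$. A plan is a list of at most $K=O(L^3)$ instructions of three kinds.

- **Extend**$(v,w,l')$, with $\gamma_l<\gamma_{l'}<1$. Set $\Psi_{l'}=\Psi_l+v+\sqrt w\,\xi$. Fill in the path between $\theta_l$ and $\theta_{l'}$ by a Brownian bridge, and set $l=l'$.
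- **Query**$(k)$, with $k\le l$. Add $\hat D_k+\vartheta\xi$, and then add $\theta_k+\vartheta\xi'$.
- **Guess**$(v,\Lambda')$, with $\Lambda'>\Lambda$ in the grid $\{\Gamma_k\}$. Draw
$$\Xi_{\Lambda'}-\Xi_\Lambda\sim\mathcal N\big((\Lambda'-\Lambda)(B+P_\parallel v),\,(\Lambda'-\Lambda)I\big).\tag{3.2}$$
Add $\Xi_{\Lambda'}$ and set $\Lambda=\Lambda'$.

The standard Gaussians $\xi,\xi'$ and the bridges are read in order from one random *seed*, shared by all plans. A Guess is a reverse-diffusion step with the exact normal drift and a tangent drift toward $v$.

A plan can also be *replayed* on a given path $\Xi$, by reading the values $\Xi_{\Lambda'}$ instead of drawing them. The set $\mathcal P$ of plans has size $e^{O(K^2L)}$. We denote the empty plan by $0$.

*Step 2: Particles.* Let $\mathsf K_s$ be the law on the grid of an observation process of $B+P_\parallel(s+N')$, with $N'$ standard Gaussian. One particle is generated as follows.

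1. Draw a seed and a uniform plan $g\in\mathcal P$, and run $g$.
2. Continue from its endpoint by (3.1). This gives a path $\omega^g$ ending at $y=\theta_n$. Put $\hat S=y/\gamma_n$.
3. Complete $\Xi$ according to $\mathsf K_{\hat S}$, given the values already drawn.
4. Replay every other plan $g'$, and draw a Brownian bridge $\omega^{g'}$ from its endpoint to $y$.

*Step 3: Resampling.* Let $\varphi_t$ be the density of $\mathcal N(0,tI)$. For a plan $g$ with endpoint $\theta_l$, put
$$\rho_g=\varphi_{\gamma_n-\gamma_l}(y-\theta_l)\,\hat{\mathcal Z}_{l,n}(\omega^g).$$
Let $e^{a_g(s)}$ be the density of its guessed values under $\mathsf K_s$, divided by their density under (3.2). Give the particle the weight
$$\mathsf w=\frac{\rho_0\,f(\hat S)}{|\mathcal P|^{-1}\sum_g\rho_g\,e^{-a_g(\hat S)}}.\tag{3.3}$$
Generate $n_{\rm p}=\lceil\exp((1+\delta)\mathcal E+CL^{12})\rceil$ independent particles and select one in proportion to its weight. Return $\hat Z=B+P_\parallel(\hat S+N')$, with a fresh $N'$.

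## 4 Matching Bounds on the Query Cost

The *error* of a sampler is
$$\mathbb E\,\mathrm{TV}\big(\operatorname{Law}(\hat Z\mid P,B),\operatorname{Law}(Z\mid P,B)\big).$$
The sampler knows $P,B,H,R$ and accesses the prior only through the following oracle.

**Assumption 4.1.** The sampler may evaluate $\hat s_\tau(x)$ at any $x\in\mathbb R^d$ and $\tau\ge\epsilon_{\rm sc}$. For each such $\tau$,
$$\tau\,\mathbb E|\hat s_\tau(X)-s_\tau(X)|^2\le\epsilon_{\rm sc}^2,\qquad X\sim p*\mathcal N(0,\tau I).$$
The oracle is *uniformly accurate* if $\tau|\hat s_\tau(x)-s_\tau(x)|^2\le\epsilon_{\rm sc}^2$ for every $x$.

**Theorem 2.** *Let $P$ be Haar distributed, let $H>0$, and let Assumption 4.1 hold with $\epsilon_{\rm sc}\le e^{-CL^7}$. For every prior on the ball of radius $R$, the sampler of Section 3 has error at most $\delta+\mathbb P(\iota>H)$. It uses at most*
$$\exp\big((1+\delta)\mathcal E+CL^{12}\big)$$
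*score evaluations and real arithmetic operations.*

**Remark.** Every prior with at most $\delta e^H$ atoms satisfies $\mathbb P(\iota>H)\le\delta$, whatever its weights and geometry. The theorem also covers continuous priors, because it limits only the information in the measurement.

**Theorem 3.** *Let $P$ have any law on rank-$m$ orthogonal projections, possibly a point mass. Let $\epsilon_{\rm sc}\in(0,1)$ and $R^2\ge6(d+H)e^{2H/m}$. Suppose that an adaptive randomized sampler makes at most $Q$ queries. Suppose also that it has error below $1-\delta$ for every uniform prior on $\lfloor e^H\rfloor$ points of the ball and every uniformly accurate oracle. Then*
$$Q\ge\Big\lfloor\epsilon_{\rm sc}^2\exp\big(\mathcal E-C\sqrt{\mathcal E}-CL\big)\Big\rfloor.$$

The condition on $R$ gives the measurement enough dynamic range to carry $H$ nats. The priors in Theorem 3 have $\iota\le H$ surely, so the two theorems combine.

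**Corollary 4.** *Let $d\to\infty$ with $\limsup m/d<1$ and $6(d+H)e^{2H/m}\le R^2\le d^{O(1)}$. Let $P$ be Haar distributed and $\epsilon_{\rm sc}=e^{-(\log d)^8}$. Let $Q^*$ be the least number of queries that guarantees error at most $1/2$ for all priors with $\mathbb P(\iota>H)\le1/4$ and all oracles satisfying Assumption 4.1. If $\mathcal E\ge(\log d)^{13}$, then*
$$\log Q^*=(1+o(1))\,\mathcal E(H,m,d).$$

**Remark.** The score of Aghapour et al. (2026) at time $t$ is our $s_{1+t}$. Theorem 3 therefore applies to their sampler and to all its Langevin and particle refinements, for every mask and downsampling operator. Theorem 2 also queries levels $\tau<1$. It uses a diffusion model for $S$, as is usual for noisy inverse problems.

**Remark.** The upper bound concerns random subspaces and makes no claim about a fixed mask. Its overhead and its required score accuracy are quasi-polynomial, and we have not optimized the powers of $L$. The sampler is not proposed for practical use. The lower bound keeps its leading exponent at accuracy $e^{-o(\mathcal E)}$, but it does not cover infinitely precise scores.

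## Appendix A. Proof of Theorem 2

It suffices to exhibit, with high probability, one plan $g$ for which
$$T:=\iota+a_g(S)-i(\theta_l,\gamma_l)$$
is not much larger than $\mathcal E$. This plan may depend on $S$ and $Z$, because (3.3) sums over all plans.

We first control the learned denoiser along a true observation process. We then construct the plan and transfer these estimates to its path. Lemma 7 bounds the information that the path has not extracted, and Lemmas 8 and 9 bound $T$. The final step converts this into a total variation estimate.

We prove the theorem with an absolute multiple of $\delta$ in place of $\delta$. Choose a small $\zeta=\zeta(\delta)$, and then $\sigma=c/L$ with $c$ small in terms of $\delta$ and $\zeta$. Take
$$K=\lceil CL/\sigma^2\rceil,\qquad\ell=CK^2L=O(L^7),\qquad\epsilon_{\rm sc}\le e^{-\ell}.$$
The constants in errors of the form $C\zeta$, $C\sigma^2$ and $C\sigma Ld$ below do not depend on these choices.

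From Lemma 6 through Lemma 9 we assume $m\ge C\ell/\sigma^4$. An event is *rare* if its probability is at most $e^{-\ell+O(L)}$. We exclude at most $e^{\ell/2}$ rare events in total.

We use the following consequence of Gaussian concentration repeatedly. If $G$ is standard Gaussian in a subspace of dimension $d'\ge\delta d/2$ and independent of $(u,t)$, then outside a rare event
$$|u+tG|^2=(1\pm\sigma^2)(|u|^2+t^2d').\tag{A.1}$$

**Lemma 5.** *Let $\theta$ be an observation process of $S$, and write $i_k=i(\theta_k,\gamma_k)$. Except with probability $e^{-\ell+O(L)}+\exp(-e^L)$, for all $k\le k'\le n$,*
$$|\log\hat{\mathcal Z}_{0,k}-\log\mathcal Z(\theta_k,\gamma_k)|\le e^{-L},\tag{A.2}$$
$$i_{k'}-i_k\ge\frac{1-\sigma^2}2\sum_{k\le u<k'}h|S-\hat D_u|^2-\frac{2\ell}{\sigma^2}.\tag{A.3}$$

*Proof.* Itô's formula gives $d\log\mathcal Z=\langle D,d\theta\rangle-|D|^2d\gamma/2$. Extend $\hat D$ as a step function. The difference $\log\mathcal Z-\log\hat{\mathcal Z}$ then equals
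$$\int\langle D-\hat D,d\mathsf W\rangle+\int\langle D-\hat D,\,S-(D+\hat D)/2\rangle\,d\gamma.$$
Put $U=\int_0^{\gamma_n}|D-\hat D|^2d\gamma$. The function $D$ is $R^2$-Lipschitz in $\theta$ and $R^3$-Lipschitz in $\gamma$. The Brownian motion moves at most $h^{1/4}$ within each step, except with probability $4nd\,e^{-1/(2d\sqrt h)}$. The oracle errors at grid points $k\ge1$ are at most $h$, except with probability $e^{O(L)}\epsilon_{\rm sc}^2$.

Off these events, $U\le U_0:=O(R^6\gamma_n\sqrt h)$. The second integral is then at most $2R\sqrt{\gamma_nU_0}$. The probability that $U\le U_0$ and the first integral ever exceeds $t$ in absolute value is at most $2e^{-t^2/(2U_0)}$. For large $c_4$ this proves (A.2).

By (A.2),
$$i_{k'}-i_k\ge\sum_u\big(\langle S-\hat D_u,\Delta\mathsf W_u\rangle+h|S-\hat D_u|^2/2\big)-1.$$
Apply Markov's inequality to the exponential martingale of the first sum, with parameter $-\sigma^2$. This gives (A.3). ∎

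### The guided plan

Let $\Xi$ be a true observation process of $Z$. We choose instructions one at a time, knowing $S$ and $Z$, and replay them on $\Xi$. Lemma 1 applies to the added vectors. At any moment write
$$\bar Z=Z-\Pi_WZ,\qquad\nu=|\bar Z|^2,\qquad\bar S=S-\Pi_WS,\qquad r=|\bar S|.$$
Round $\mu_i$ to a multiple $\tilde\mu_i$ of $\varrho=e^{-CKL}$, and put
$$\tilde Y_i=\tilde\mu_iZ+G_i,\qquad\tilde\Gamma=\Lambda+\sum_i\tilde\mu_i^2,\qquad\tilde\Psi=\Xi_\Lambda+\sum_i\tilde\mu_i\tilde Y_i.$$
Let $(\tilde\theta,\tilde\gamma)=(\tilde\Psi,\tilde\Gamma)/(1+\tilde\Gamma)$. Increments of $\tilde\Psi$ lie in $W$, up to the rounding error.

*Extending.* Let $\Delta\tilde\Gamma$ and $\Delta\tilde\Psi$ be the increments since the last executed Extend. If $\Delta\tilde\Gamma<2\vartheta$, do nothing. Otherwise choose $l'$ so that $\Delta\Gamma=\Gamma_{l'}-\Gamma_l$ satisfies $\Delta\tilde\Gamma-\Delta\Gamma\in[\vartheta/2,\vartheta]$. Execute Extend with the admissible $v,w$ nearest to
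$$\tilde v=\frac{\Delta\Gamma}{\Delta\tilde\Gamma}\,\Delta\tilde\Psi,\qquad\tilde w=\Delta\Gamma\Big(1-\frac{\Delta\Gamma}{\Delta\tilde\Gamma}\Big)\in[\vartheta/4,\vartheta].\tag{A.4}$$

*Querying.* For $k\le l$ put $Z_k=\theta_k+(1-\gamma_k)\hat D_k$ and $M_k=|Z-Z_k|^2$. Improve this estimate linearly using the rest of the path:
$$Z_k^\sharp=Z_k+\frac{M_k}{d+M_k(\Gamma_l-\Gamma_k)}\big(\Psi_l-\Psi_k-(\Gamma_l-\Gamma_k)Z_k\big).$$
We distinguish two cases.

- In *Case I*, $H\le\zeta d$. Query the $k$ minimizing $|S-\hat D_k|$, and monitor $\max(r^2,1)$.
- In *Case II*, $H>\zeta d$. Query the $k$ minimizing $|Z-Z_k^\sharp|$, and monitor $\nu$.

To *settle* is to alternate extending and querying until a Query fails to reduce the monitored quantity by the factor $1-\sigma^2$. The *settled state* is the state just before that Query.

*Guessing.* In Case I, settle once and stop. In Case II, settle, and then alternate a Guess with settling for as long as $\Lambda<\Lambda_{\max}$. Each Guess uses the admissible parameters nearest to
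$$v=\Pi_WZ,\qquad\Lambda'=\Lambda+\sigma(d-m)/\nu.$$

A *label* is a plan together with the numbers $\tilde\mu_i$. Abandon the run if it exceeds $K$ instructions or if a parameter exceeds $\gamma_n$. There are then $e^{O(K^2L)}$ labels.

**Lemma 6.** *With probability $1-O(\delta)$ the run is not abandoned, and the following statements hold.*

1. *After each extending step, $\Gamma_l=\Lambda+(1\pm C\sigma^2)m/\nu$ and $|i_l-i(\tilde\theta,\tilde\gamma)|\le1$.*
2. *Always $(1-C\sigma^2)\frac{d-m}{1+\Lambda}\le\nu\le(1+\sigma^2)\frac{d-m}\Lambda$. If $\Lambda=0$, then $\nu=(1\pm C\sigma^2)(|P_\parallel\bar S|^2+d-m)$.*
3. *Each Guess multiplies $\nu$ by at most $e^{-\sigma+C\sigma^2}$.*
4. *The path satisfies (A.2), (A.3), $|\Psi_l-\Gamma_lZ|^2\le2d\Gamma_l$, and*
$$M_k\le(1+\sigma^2)\big((1-\gamma_k)^2|S-\hat D_k|^2+(1-\gamma_k)d\big),\tag{A.5}$$
$$|Z-Z_k^\sharp|^2\le(1+\sigma^2)\big(1/M_k+(\Gamma_l-\Gamma_k)/d\big)^{-1}.\tag{A.6}$$

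*Proof.* Given the past, the increment produced by Extend is within total variation $\delta/K$ of $\mathcal N(\tilde v,\tilde wI)$, because $h\ll\vartheta$. Couple it to $\tilde v+\sqrt{\tilde w}\,\tilde\xi$, with $\tilde\xi$ standard Gaussian given the past. All these couplings succeed with probability $1-\delta$.

List, in order of appearance, the vectors $G_i$ and $\tilde\xi$, the normalized noise increments of $\Xi$, and the remaining seed vectors. Each is standard Gaussian given its predecessors and $(S,N)$. Padded after the run stops, they form an i.i.d. sequence independent of $(S,N)$.

For a *fixed* label, define the *ideal run* from this sequence, using (A.4) for every Extend. Given $(S,N)$, the increments $\tilde v+\sqrt{\tilde w}\,\tilde\xi$ are independent with law $\mathcal N(\Delta\Gamma\,Z,\Delta\Gamma\,I)$. The ideal path is therefore exactly an observation process of $Z$. When the couplings succeed, the actual path equals the ideal path of the realized label. Any property that fails rarely for each fixed label thus holds for the actual path, by a union bound.

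Statement 4 now follows from Lemma 5 and (A.1). For (A.5), note that $Z-Z_k-(1-\gamma_k)(S-\hat D_k)$ has law $\mathcal N(0,(1-\gamma_k)I)$ and is independent of $(S,\theta_k)$. For (A.6), the noise in $\Psi_l-\Psi_k$ is independent of $(Z,\theta_k)$.

After an extending step, $0\le\tilde\Gamma-\Gamma_l\le(K+2)\vartheta$. For a fixed label, $\tilde\Psi-\Psi_l$ is an observation of $Z$ at this negligible precision. Together with Lemma 1, this gives statement 1.

For statement 2, fix a plan and condition on $S,P,B$, the seed, and $\Xi$ up to $\Lambda$. This fixes $W$, while $P_\parallel Z$ is Gaussian with covariance $P_\parallel/(1+\Lambda)$. Its mean is $P_\parallel S$ when $\Lambda=0$. Apply (A.1) in $W^\perp\cap\ker P$, whose dimension is at least $d-m-2K$. For the upper bound, use the vector $B+P_\parallel\Xi_\Lambda/\Lambda\in W$.

After a Guess, $W$ contains $\Pi Z+tP_\parallel(\Delta\Xi-\Delta\Lambda\,\Pi Z)$ for every $t$, where $\Pi$ is the previous projection. Optimizing $t$ and using (A.1) bounds the new $\nu$ by
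$$(1+\sigma^2)\big(1/\nu+\Delta\Lambda/(d-m)\big)^{-1}.$$
This gives statement 3.

Inductively, $\Lambda\le2\Lambda_{\max}$, and $\nu$, $1/\nu$, all vectors and all coefficients are at most $e^{O(c_1L)}$. The errors due to $\sqrt\vartheta$, $h$ and $\varrho$ are therefore absorbed by the stated tolerances. The monitored quantity can decrease by the factor $1-\sigma^2$ only $O(L/\sigma^2)$ times, and there are $O(L/\sigma)$ Guesses. So the run is not abandoned. ∎

**Lemma 7.** *With probability $1-O(\delta)$, the first settled state admits an $x\in[0,CL]$ such that*
$$\iota-i_l\le(1+\sigma)J(x)+C\ell/\sigma,\tag{A.7}$$
$$\nu=(1\pm C\sigma^2)(d-m)e^x,\qquad\gamma_lr^2=(1\pm C\sigma^2)\,m(1-e^{-x}).\tag{A.8}$$

*Proof.* We split $\iota$ into the information in the projections computed so far and the information in the rest of $P$.

*The split.* Let $\mathbb P_0$ be the law of $(P,B)$ when $S=0$. Given $S=s$, the density of $(P,B)$ relative to $\mathbb P_0$ is $f(s)$. Fix the seed and a plan without Guesses that adds $j$ vectors. Let $\mathsf T$ record $B$ and the images of these vectors under $P$.

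Under $\mathbb P_0$ and given $\mathsf T$, the restriction of $P$ to $W^\perp$ is Haar, of rank $m-j-1$ in dimension $d-2j-1$. Hence
$$f_{\mathsf T}(s):=\mathbb E_0[f(s)\mid\mathsf T]=f(\Pi_Ws)\,\Phi(|s|^2-|\Pi_Ws|^2),\qquad\Phi(r^2)=\mathbb Ee^{-\beta r^2/2}.$$
Here $\beta$ has density proportional to $\beta^{a_1}(1-\beta)^{a_2}$, with $a_1=(m-j-3)/2$ and $a_2=(d-m-j-2)/2$.

Under the true law, the event $\int f\,dp<e^{-\ell}\int f_{\mathsf T}\,dp$ has probability at most $e^{-\ell}$. So, for all such plans,
$$\iota\le\log\frac{f_{\mathsf T}(S)}{\int f_{\mathsf T}\,dp}+\log F+\ell,\qquad F=\frac{e^{-|P\bar S|^2/2}}{\Phi(r^2)}.\tag{A.9}$$

*The computed part.* Fix a label. The ideal added vectors $c_1,\dots,c_j$ are functions of $\tilde Y_0,\dots,\tilde Y_j$ and independent noise. Given all of these, the law of $S$ is the posterior at $(\tilde\theta,\tilde\gamma)$.

Partition the ball into cells by rounding $\langle\tilde Y_i,s\rangle$, $\langle c_i,s\rangle$ and $|s|^2$ to multiples of $\varrho$. When the vectors have norm $e^{O(L)}$, there are at most $e^\ell$ cells. It is then rare that the cell containing $S$ has posterior mass below $e^{-2\ell}$. The posterior density varies by at most a factor $e$ on this cell. Its prior mass is therefore at least
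$$\exp\big(-i(\tilde\theta,\tilde\gamma)-2\ell-1\big).$$

The vectors $Y_0,c_1,Y_1,\dots,c_j,Y_j$ form a basis of $W$. Outside rare events, each is at distance at least $\vartheta$ from the span of its predecessors. For $c_i$ this follows from its Gaussian perturbation, and for $Y_i$ from its component $\chi_if_i$. The product of these distances is the product of the singular values. So the least singular value of the basis is at least $e^{-O(KL)}$.

With the constant in $\varrho$ large enough, $\Pi_Ws$ is therefore constant on the cell up to an error of at most $h$. Since $|(\log\Phi)'|\le1/2$, we get $f_{\mathsf T}\ge f_{\mathsf T}(S)/e$ on the cell. By Lemma 6, the first term of (A.9) is at most $i_l+2\ell+3$.

*The remaining part.* If $r=0$, take $x=0$. Otherwise fix the plan again. Given $(S,\mathsf T)$, the true law of $\beta=|P\bar S|^2/r^2$ has density proportional to $e^{-V}$, where
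$$V(\beta)=r^2\beta/2+V_0(\beta),\qquad V_0(\beta)=-a_1\log\beta-a_2\log(1-\beta).$$
Define $x$ and $\eta$ by
$$r^2/2=(e^x-1)(a_2+a_1e^{-x}),\qquad\eta=\frac{a_1e^{-x}}{a_2+a_1e^{-x}}.\tag{A.10}$$
Then $\eta$ minimizes $V$. With $\phi(u)=u-1-\log u$,
$$V(\beta)-V(\eta)=a_1\phi\Big(\frac\beta\eta\Big)+a_2\phi\Big(\frac{1-\beta}{1-\eta}\Big).$$
Since $\eta\ge e^{-O(L)}$, we have $\int_0^1e^{-V}\ge e^{-V(\eta)-O(L)}$. Outside a rare event, $V(\beta)-V(\eta)\le\ell$. Both ratios in the last display are then $1\pm C\sqrt{\ell/m}$.

The same integral bound gives
$$\log F\le r^2(\eta-\beta)/2+V_0(\eta)-\min V_0+O(L).$$
The quantity $V_0(\eta)-\min V_0$ is $J(x)$ with $(m,d-m)$ replaced by $(2a_1,2a_2)$. By (2.2) it is at most $J(x)$. Also $r^2\eta/2=a_1(1-e^{-x})$, so (2.3) bounds the first term by $C\sqrt{\ell J(x)}$. This proves (A.7).

Finally,
$$|P_\parallel\bar S|^2=(1-\beta)r^2=(1\pm C\sigma^2)(d-m)(e^x-1).$$
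Lemma 6(2) gives the formula for $\nu$. Lemma 6(1) then gives
$$\gamma_l=(1\pm C\sigma^2)\frac{me^{-x}}{d-m+me^{-x}},$$
and (A.10) completes (A.8). ∎

**Lemma 8.** *In Case I, on the events above and on $\{\iota\le H\}$, we have $T\le(1+\delta)\mathcal E+C\ell/\sigma^2$.*

*Proof.* Here $a_g=0$. If $r^2\le2$, then (A.10) gives $J(x)\le C$, and (A.7) suffices.

Otherwise the last Query did not reduce $r^2$ by the factor $1-\sigma^2$. Hence $|S-\hat D_k|^2\ge(1-C\sigma^2)r^2$ for all $k\le l$. By (A.3) and (A.8),
$$T\le H-(1-\zeta)\tfrac m2(1-e^{-x})+2\ell/\sigma^2.\tag{A.11}$$
Put $x_0=2H/m$ and $x_1=(1+6\zeta)x_0$. Since $H\le\zeta d$,
$$\alpha\psi(x_1)\le\alpha x_1^2/2\le4\zeta x_0\le(1-\zeta)x_1-x_0.$$
If $x\ge x_1$, the main term of (A.11) is therefore at most $(1-\alpha)\frac m2\psi(x_1)\le J(x_1)$. If $x\le x_1$, use (A.7). In both cases
$$T\le(1+\sigma)J(x_1)+C\ell/\sigma^2.$$
By (2.4) and (2.5), $x_0-x_*\le(\zeta/\delta)x_0$. Thus $x_1\le(1+C\zeta)x_*$, and (2.3) gives $J(x_1)\le(1+C\zeta)\mathcal E$. ∎

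The next lemma handles repeated stalls. It bounds $T$ in three ways: by the price of the guesses, by the information budget $H$, and by a sum of contributions from the individual stalls.

**Lemma 9.** *In Case II, outside an event of probability $O(\delta)$, the inequality $\iota\le H$ implies $T\le(1+\delta)\mathcal E$.*

*Proof.* Write $\mathrm{err}$ for any quantity of size at most $C\sigma Ld$. By (2.5), $\mathcal E\ge c\zeta^2d$. It therefore suffices to show $T\le\mathcal E+\mathrm{err}$.

Number the settled states $j=0,\dots,q$, and mark their values by the superscript $(j)$. Let $\Lambda$ be the final side precision. Put
$$I_j=i_l^{(j)}+\tfrac d2\log(1+\Gamma^{(j)}),\qquad y_j=\log\frac{\nu^{(j-1)}}{\nu^{(j)}},\qquad x_j=(y_j-\sigma)_+,$$
where $\Gamma^{(j)}$ is the path precision and $I_{-1}=\Gamma^{(-1)}=0$. Sums over $j$ run from $1$ to $q$. By Lemma 6,
$$y_j=x_j+\sigma\pm C\sigma^2,\qquad\sum_jy_j\le CL,\qquad q\le CL/\sigma,$$
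$$\nu^{(q)}=(1\pm C\sigma^2)\frac{d-m}\Lambda,\qquad1+\Gamma^{(q)}=(1\pm C\sigma^2)\frac\Lambda{1-\alpha}.\tag{A.12}$$

*Information gained between stalls.* After Query$(k)$, the vector $Z_k^\sharp$ lies within negligible distance of $W$. At a settled state, (A.6) therefore gives
$$\frac1{M_k}\le\frac{1+C\sigma^2}{\nu^{(j)}}-\frac{\Gamma^{(j)}-\Gamma_k}d\qquad\text{whenever }\Gamma_k\le\Gamma^{(j)}.\tag{A.13}$$
By (A.3) and (A.5),
$$I_j-I_{j-1}\ge\frac{1-C\sigma^2}2\sum_{\Gamma^{(j-1)}\le\Gamma_k<\Gamma^{(j)}}M_k(\Gamma_{k+1}-\Gamma_k)-\frac{2\ell}{\sigma^2}.$$
Let $u_j=\nu^{(j)}(\Gamma^{(j)}-\Gamma^{(j-1)})/d$. Lemma 6(1) gives
$$u_0=\alpha\pm C\sigma^2,\qquad u_j=\alpha(1-e^{-y_j})+\sigma(1-\alpha)e^{-y_j}\pm C\sigma^2\quad(j\ge1).$$
In particular $u_j\le1-\delta/2$. Insert (A.13) and bound the sum below by the corresponding integral:
$$I_j-I_{j-1}\ge-\tfrac d2\log(1-u_j)-C\sigma^2d.$$
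For $j=0$ this says that
$$I_0':=I_0+\tfrac d2\log(1-\alpha)\ge-C\sigma^2d.$$
For $j\ge1$, use the convexity of $-\log$ and the bounds $\frac m2(1-y)\le b'(y)\le\frac m2$. They give
$$I_j-I_{j-1}\ge b(y_j)+\tfrac{d-m}2\sigma-Cd(\sigma^2+\sigma y_j)\ge b(x_j)+\tfrac d2\sigma-Cd(\sigma^2+\sigma y_j).$$
Define $\bar a=\frac{d-m}2(q\sigma-\log\Lambda)$. Summing over $j$ and using (A.12), the final state satisfies
$$i_l\ge I_0'+\sum_jb(x_j)+\frac{\bar a}{1-\alpha}-\mathrm{err}.\tag{A.14}$$

*The price of the guesses.* Compare the law of the guessed values given $Z$ with (3.2). Each Guess contributes
$$\tfrac12\Delta\Lambda\,|P_\parallel(Z-v)|^2+\langle P_\parallel(Z-v),\Delta\mathsf W\rangle=\tfrac{d-m}2\sigma\pm C\sigma^2d$$
to the log density ratio, outside a rare event.

Next compare their law given $Z$ with $\mathsf K_S$. This ratio depends only on the endpoint $P_\parallel\Xi_\Lambda$, whose coordinate variances under the two laws are $\Lambda$ and $\Lambda+\Lambda^2$. By (A.1), its logarithm is $\frac{d-m}2\log(1+\Lambda)\pm\sigma^2d$. Subtracting gives $a_g(S)\le\bar a+\mathrm{err}$. With (A.14),
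$$T\le\iota-I_0'-\sum_jb(x_j)-\frac\alpha{1-\alpha}\bar a+\mathrm{err}.\tag{A.15}$$

*Three bounds.* The variable $e^{\iota-i(Z,1)}$ is the ratio at $S$ of the posterior densities given $(P,B)$ and given $(P,Z)$. Its mean is one, so $\iota\le i(Z,1)+\ell$ outside a rare event. Since $\Gamma_l\ge\Lambda_{\max}$, Lemma 6(4) gives $|i(Z,1)-i_l|\le1$. Hence
$$T\le\bar a+\mathrm{err}.\tag{A.16}$$

Next insert $\iota\le H$ and the lower bound on $I_0'$ into (A.15). Eliminating $\bar a$ by (A.16) gives
$$T\le(1-\alpha)\Big(H-\sum_jb(x_j)\Big)+\mathrm{err}.\tag{A.17}$$

Finally, with $x$ from Lemma 7,
$$1+\Gamma^{(0)}=(1\pm C\sigma^2)\frac{1-\alpha+\alpha e^{-x}}{1-\alpha}.$$
So (A.7) reads $\iota-I_0'\le\frac m2x+\mathrm{err}$. By (A.8) and (A.12), $x=\sum_jy_j-\log\Lambda\pm C\sigma^2$. Therefore
$$\iota-I_0'\le\frac m2\sum_jx_j+\frac\alpha{1-\alpha}\bar a+\mathrm{err},$$
and (A.15) becomes
$$T\le\sum_jJ(x_j)+\mathrm{err}.\tag{A.18}$$

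*Conclusion.* If $\sum_jb(x_j)\ge b(x_*)$, then (A.17) and (2.4) give $T\le\mathcal E+\mathrm{err}$. Otherwise every $x_j$ is below $x_*$. The ratio $J/b$ is increasing because $b$ is concave, so
$$\sum_jJ(x_j)\le\frac{J(x_*)}{b(x_*)}\sum_jb(x_j)\le\mathcal E.$$
Now (A.18) finishes the proof. ∎

**Proof of Theorem 2.** Define a *model experiment* as follows. Run (3.1) from zero to obtain $\omega^0$, $y$ and $\hat S$, and put $Z=\hat S+N$. Then draw $P$, $B=PZ$, an observation process $\Xi$ of $Z$, the seed, and the bridges $\omega^g$ for $g\ne0$.

The *true experiment* is the same, except that $Z=S+N$ and $\omega^0$ is an independent observation process of $S$. The two experiments differ by $O(\delta)$ in total variation, by (A.2) and the bound $\mathbb E|\hat S-S|\le\sqrt{d/\gamma_n}$.

Let $\Pi$ be the model's conditional law of a particle given $(P,B)$. Let $\hat{\mathcal L}$ be the mean of $f(\hat S)$ under (3.1), for fixed $(P,B)$. By construction, the proposal of plan $g$ has density
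$$\frac{\hat{\mathcal L}\,\rho_g\,e^{-a_g(\hat S)}}{\rho_0\,f(\hat S)}$$
relative to $\Pi$. Thus $\bar{\mathsf w}=\mathsf w/\hat{\mathcal L}$ is the exact importance weight for $\Pi$.

By Jensen's inequality, the selected particle has density at least $n_{\rm p}/(\bar{\mathsf w}+n_{\rm p}-1)$ relative to $\Pi$. Its distance from $\Pi$ is therefore at most $\mathbb E_\Pi\min(1,\bar{\mathsf w}/n_{\rm p})$. Averaging and passing to the true experiment, the error is at most
$$O(\delta)+\mathbb E\min(1,\bar{\mathsf w}/n_{\rm p}).\tag{A.19}$$

It remains to bound $\bar{\mathsf w}$ in the true experiment. The quantities $\hat{\mathcal L}$ and $\int f\,dp$ are the densities of $(P,B)$ in the two experiments. Hence $\hat{\mathcal L}\ge\frac12\int f\,dp$ with probability $1-O(\delta)$.

Let $g$ be the guided plan. Given its run and $S$, the endpoint $y$ has law $\mathcal N(\gamma_nS,\gamma_nI)$. For large $c_3$, this is within $\delta$ in total variation of
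$$\mathcal N\big(\theta_l+(\gamma_n-\gamma_l)S,\,(\gamma_n-\gamma_l)I\big).$$
After one more coupling, the guided path followed by $\omega^g$ is, for each fixed label, an observation process of $S$. So (A.2) applies to it, as well as to $\omega^0$. This gives
$$\hat{\mathcal Z}_{l,n}(\omega^g)\big/\hat{\mathcal Z}_{0,n}(\omega^0)\ge e^{-1}/\mathcal Z(\theta_l,\gamma_l).$$
Also,
$$\log\frac{\varphi_{\gamma_n-\gamma_l}(y-\theta_l)}{\varphi_{\gamma_n}(y)}\ge\langle\theta_l,\hat S\rangle-\frac{\gamma_l|\hat S|^2}2-\frac{|\theta_l-\gamma_l\hat S|^2}{2(\gamma_n-\gamma_l)}.$$
With probability $1-O(\delta)$, the last term is $O(1)$, and replacing $\hat S$ by $S$ here, in $\log f$ and in $a_g$ costs $O(1)$. Keeping only the term $g$ in the denominator of (3.3), we obtain
$$\log\bar{\mathsf w}\le T+\log|\mathcal P|+O(1).$$
Lemmas 8 and 9, with (A.19), prove the theorem when $m\ge C\ell/\sigma^4$.

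Otherwise $m\le CL^{11}$, and we use the empty plan, for which $T=\iota$. With probability $1-\delta$, the density of $B$ given $P$ is at least $\delta$ times the density of $\mathcal N(0,R^2P)$. Hence, with probability $1-O(\delta)$,
$$\iota\le\log(1/\delta)+m\log R+|B|^2/(2R^2)\le CL^{12},$$
and (A.19) applies again.

Each particle costs $|\mathcal P|\,e^{O(L)}$ operations, which is absorbed in the stated bound. ∎

## Appendix B. Proof of Theorem 3

The hard prior is a Gaussian random codebook. We define a set $\mathcal T$ that contains the true codeword with high probability, and show that it occupies a small fraction of every Euclidean ball of non-negligible mass. The weights in a score query have balls as level sets, so codewords in $\mathcal T$ rarely affect an answer. The sampler then behaves as if those codewords were absent.

We again prove the claim with an absolute multiple of $\delta$. The condition on $R$ gives $\mathcal E\le H\le mL$. The claim is vacuous unless $\mathcal E\ge CL$. By (2.5), we may therefore assume that $m$, $d-m$ and $H/\sqrt m$ exceed any prescribed constant.

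Take $C_0$ large and put
$$\Delta=C_0\sqrt m,\qquad x_1=2(H-\Delta)/m,\qquad\pi=\mathcal N\big(0,(e^{x_1}-1)I\big).$$
Draw $\lfloor e^H\rfloor$ independent codewords from $\pi$. With probability $1-\delta$, all lie in the ball of radius $R$. By symmetry we may take $S$ to be the first codeword.

Let $\iota_0(s)$ be the log density of $\pi(\cdot\mid P,B)$ relative to $\pi$. Let $s^\circ$ be the part of $Ps$ orthogonal to $B$. Define
$$\mathcal T=\Big\{s:\ H-2\Delta\le\iota_0(s)\le H,\quad\frac{|s^\circ|^2}{|P_\parallel s|^2}\le\frac m{d-m}\,e^{-x_1+C_0/\sqrt m}\Big\}.$$
The variable $\iota_0(S)$ has mean $H-\Delta$ and variance $m(1-e^{-x_1})\le m$. Given $(P,B)$, the vectors $S^\circ$ and $P_\parallel S$ are independent centered Gaussians whose coordinate variances have ratio $e^{-x_1}$. Chebyshev's inequality and the definition of $\iota_0$ give
$$\mathbb P(S\in\mathcal T)\ge1-\delta,\qquad\pi(\mathcal T)\le e^{-H+2\Delta}.\tag{B.1}$$

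**Lemma 10.** *With $\kappa=\exp(-\mathcal E+C\sqrt{\mathcal E}+CL)$, every Euclidean ball $\mathcal B$ satisfies*
$$\pi(\mathcal B\cap\mathcal T)\le\kappa\big(\pi(\mathcal B)+e^{-H}\big).$$

*Proof.* Choose a subspace $U$ that contains $B$ and the center of $\mathcal B$, and is spanned by two normal directions and one unit tangent vector $u$. Define $t$ by
$$\tfrac12(d-m-1)\,t=\mathcal E+2\Delta.$$
Let $\mathcal T_1$ be the part of $\mathcal T$ on which
$$|P_\parallel s|^2-\langle s,u\rangle^2\le e^{-t}|P_\parallel s|^2.$$
Both $\pi$ and $\mathcal T$ are invariant under tangent rotations. Also, $\mathbb P(\mathrm{Beta}(a,\frac12)\le z)\le z^a$ for $z\in[0,1]$. Hence (B.1) gives $\pi(\mathcal T_1)\le e^{-H-\mathcal E}$.

For $s\in\mathcal T\setminus\mathcal T_1$, consider the projection of $s$ onto $U^\perp$. The ratio of its normal to its tangent squared norm is at most $\frac{m-2}{d-m-1}e^{-x}$, where
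$$x=x_1-t-C/\sqrt m\ge x_*-C/\sqrt m-CL/m$$
by (2.4).

This is a condition on the direction of the projection. Under $\pi$, that direction is independent of $(\Pi_Us,|s|)$, which determines membership in $\mathcal B$. So $\pi(\mathcal B\cap\mathcal T\setminus\mathcal T_1)$ is at most $\pi(\mathcal B)$ times
$$\mathbb P\Big(\frac{\chi^2_{m-2}}{\chi^2_{d-m-1}}\le\frac{m-2}{d-m-1}\,e^{-x}\Big).$$
For independent chi-squares and $0<\lambda<1/z$, Chernoff's bound reads
$$\mathbb P(\chi_a^2\le z\chi_{a'}^2)\le(1+\lambda)^{-a/2}(1-\lambda z)^{-a'/2}.$$
Optimizing $\lambda$ gives the exponent $J(x_+)$, with $(m,d-m)$ replaced by $(m-2,d-m-1)$. By (2.2), this exponent is at least
$$(1-C/m)J(x_+)\ge J(x_+)-CL.$$
Finally, $J$ is convex and $J'(x_*)\le\min(m/2,C\sqrt{m\mathcal E})$ by (2.2) and (2.3). Thus $J(x_+)\ge\mathcal E-C\sqrt{\mathcal E}-CL$. ∎

We also use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993), in the following form. Take $M$ independent points with law $\pi$ and a class of sets with VC dimension at most $v$. With probability $1-\delta$, every set $E$ in the class satisfies
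$$M\pi(E)\le2\,\#\{\text{points in }E\}+4v\log(2M+1)+4\log(4/\delta).\tag{B.2}$$
Euclidean balls have VC dimension $d+1$. Removing a fixed set from each ball does not increase it.

**Proof of Theorem 3.** We may assume $\kappa\le\delta^2$.

*The oracle.* Given $(x,\tau)$, round $(\theta,\gamma)=(x/\tau,1/\tau)$ to a fixed countable grid with $\gamma>0$. By the Lipschitz bounds on $D$, the grid can be chosen so that $D$ changes by at most $\epsilon_{\rm sc}^{3/2}/2$. At each grid point, add to $D$ an independent noise vector, uniform on the centered cube of side $\epsilon_{\rm sc}^{3/2}/\sqrt d$. Convert the result to a score by (2.1). For a codebook in the ball, every realization of the noise gives a uniformly accurate oracle on $\tau\ge\epsilon_{\rm sc}$.

*Hidden codewords.* Call the codewords in $\mathcal T$ *hidden*. Call the codewords outside $\mathcal T$, other than $S$, *visible*. The *null run* is the run of the sampler on the oracle built from the visible codewords alone. By (B.1), visible codewords exist with probability $1-\delta$.

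Let $\mathcal G$ be generated by $P$, $B$, the visible codewords and the null run. Given $\mathcal G$, the hidden codewords other than $S$ are independent with law $\pi(\cdot\mid\mathcal T)$. With probability $1-\delta$, their number is at most $e^H\pi(\mathcal T)/\delta$. The conditional density of $S$ relative to $\pi$ is at most $e^H$ on $\mathcal T$. So, on this event, every $\mathcal G$-measurable nonnegative function $\phi$ satisfies
$$\mathbb E\Big[\sum_{s\text{ hidden}}\phi(s)\,\Big|\,\mathcal G\Big]\le\frac2\delta\,e^H\int_{\mathcal T}\phi\,d\pi.\tag{B.3}$$

Lemma 10 implies $\pi(\mathcal B)\le2\pi(\mathcal B\setminus\mathcal T)+e^{-H}$. Apply (B.2) to the sets $\mathcal B\setminus\mathcal T$, conditionally on $(P,B)$, and use Lemma 10 again. With probability $1-\delta$, all balls satisfy
$$e^H\pi(\mathcal B\cap\mathcal T)\le C\kappa\big(\#\{\text{visible codewords in }\mathcal B\}+dH\big).\tag{B.4}$$

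*One query.* Consider a rounded query of the null run. Put
$$w(s)=e^{\langle\theta,s\rangle-\gamma|s|^2/2},\qquad\Sigma=\sum_{s\text{ visible}}w(s).$$
Suppose that $S\in\mathcal T$ and that all codewords lie in the ball. The true and null posterior means then differ by at most
$$2R\sum_{s\text{ hidden}}\min\big(1,w(s)/\Sigma\big).$$
The sets $\{w>t\Sigma\}$ are balls or empty, and
$$\int_0^1\#\{s\text{ visible}:w(s)>t\Sigma\}\,dt=1.$$
Integrate (B.4) over $t\in(0,1)$ and apply (B.3). The expected difference between the two means, on the events above, is at most $CRdH\kappa$.

Shifting the uniform noise by a vector $z$ changes its law by at most $d|z|/\epsilon_{\rm sc}^{3/2}$ in total variation. Couple the true and null runs at each newly visited grid point. They differ with probability at most
$$O(\delta)+Q\cdot CRd^2H\kappa/\epsilon_{\rm sc}^{3/2}.$$
This is $O(\delta)$ if $Q$ is below the bound in the theorem.

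*The test.* Put
$$i_0(s,z)=\log\frac{\varphi_1(z-s)}{\varphi_{e^{x_1}}(z)},\qquad\mathcal A=\{z:\ i_0(s,z)\ge H\text{ for some hidden codeword }s\}.$$
The variable $i_0(S,Z)$ has mean $(H-\Delta)/\alpha\ge(1+\delta/2)H$, and its variance is at most twice its mean. With (B.1), this gives $\mathbb P(Z\in\mathcal A)\ge1-O(\delta)$.

For fixed $z$, the set $\{s:i_0(s,z)\ge H\}$ is a ball or empty. Its $\pi$-mass is at most $e^{-H}$, because $\int e^{i_0(s,z)}\pi(ds)=1$. By Lemma 10 and (B.3), the null output lies in $\mathcal A$ with probability at most $O(\delta)+4\kappa/\delta=O(\delta)$. By the coupling, the true output also lies in $\mathcal A$ with probability $O(\delta)$.

The set $\mathcal A$ depends only on the codebook and $(P,B)$. Averaging yields one codebook in the ball and one realization of the oracle noise for which
$$\mathbb P(Z\in\mathcal A)-\mathbb P(\hat Z\in\mathcal A)\ge1-O(\delta).$$
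The left side is a lower bound on the sampler's error. ∎
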